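# Every Accuracy Rate Occurs in Differentially Private Multiclass PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of differentially private multiclass PAC learning can depend on the error parameter $\alpha$. For nontrivial binary classes the dependence is $1/\alpha$, up to logarithmic factors. We show that under approximate privacy, multiclass classes realize every rate that monotonicity and boosting allow, subject to mild bounds on its size. For example, for each $\theta\in[0,1]$ there is a class with $k+1$ labels and multiclass Littlestone dimension two whose sample complexity is $\Theta(\alpha^{-\theta}\log k)$ over a polynomially long range of $\alpha$. The order of $\log k$ is optimal: we prove that the $1/\alpha$ law holds whenever the cost of constant accuracy exceeds $C\log(k+1)/\epsilon$. Under pure privacy we show that only two rates appear, and that two representation dimensions determine the sample complexity up to a factor $\log(1/\alpha)$. These results account for an additive $\ln(k+1)$ gap in work of Bun, Gaboardi, and Sivakumar.

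## 1 Introduction

A differentially private PAC learner [DMNS06, KLNRS11] must find a hypothesis of error at most $\alpha$ while revealing little about any one training example. In the realizable setting, bounds on its sample complexity nearly always take the form of a dimension divided by $\alpha$. Examples include the representation dimension bound for pure privacy [BNS19] and the nearly linear Littlestone dimension bound for approximate privacy [MY26]. It is therefore customary to study constant $\alpha$, as in the recent characterization of binary private learning by Dharangutte and Sanyal [DS27].

Bun, Gaboardi, and Sivakumar [BGS21] showed that much of the binary theory transfers to classes with label set $[k]=\{0,\dots,k\}$, at a cost polynomial in $\log(k+1)$. We consider a part of the transfer that they left incomplete. *Does the cost of privately learning a multiclass class at constant accuracy determine its cost at every accuracy?*

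For binary classes there are two reasons why it does. Boosting reduces constant error to $\alpha$ with about $1/\alpha$ times as many examples. Conversely, a learner with error $\alpha$ reaches constant error from an $O(\alpha)$ fraction of its sample, if we fill the rest of its input with copies of one labeled point. That point has only two possible labels, and we can try both.

In the multiclass setting there are $k+1$ labels to try. This is why [BGS21, Section 8] obtains, for pure privacy, the lower bound
$$\Omega\left(\frac{\mathrm{RepDim}(H)-\ln(k+1)}{\alpha\epsilon}\right).$$
The class of constant functions shows that some such loss is needed under pure privacy. Under approximate privacy that class is easy to learn, so one might expect the loss to disappear. We show that it persists, and that it leaves room for essentially any behavior.

### 1.1 Accuracy vs. Number of Labels

Call a function $F$ *admissible* if $F(\alpha)$ is nonincreasing and $\alpha F(\alpha)$ is nondecreasing in $\alpha$.

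**Theorem 1.1 (Informal).** *Let $F$ be admissible, with $\mathrm{polylog}(1/\delta)/\alpha\le F(\alpha)\le\epsilon/\sqrt\delta$. There is a finite class of multiclass Littlestone dimension at most two whose $(\epsilon,\delta)$-private sample complexity is $\Theta(F(\alpha)/\epsilon)$ for all $\alpha$ in the domain of $F$. The class has $\ln(k+1)=O(F(1/16))$.*

The sample complexity can therefore grow like $1/\sqrt\alpha$, stay constant, or alternate between growth and plateaus. Non-private learning of these classes takes only $O(1/\alpha)$ examples, so the behavior is caused by privacy.

Both admissibility and the number of labels are necessary.

**Theorem 1.2 (Informal).** *Up to logarithmic factors and an additive $1/\alpha$, the private sample complexity of every class is admissible. If its value at $\alpha=1/16$ exceeds $C\ln(k+1)/\epsilon$, then it is proportional to $1/\alpha$ up to logarithmic factors.*

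Thus $\log(k+1)/\epsilon$ is, up to a constant factor, the threshold above which the binary law holds. Pure privacy is more rigid below this threshold. Let $\mathrm{ARep}(H)$ be the largest representation dimension of a subclass of $H$ obtained by fixing one labeled example.

**Theorem 1.3 (Informal).** *Up to a factor $O(\log(1/\alpha))$, independent of $k$, the pure private sample complexity of $H$ is $(\mathrm{RepDim}(H)+\mathrm{ARep}(H)/\alpha)/\epsilon$.*

So one term of the form "parameter of the class times function of $\alpha$" describes binary private learning, and two terms describe pure multiclass learning. No fixed number of terms describes approximate multiclass learning (Corollary 3.3).

The closest earlier construction is that of Moran, Shlimovich, and Yan [MSY26]. They give a class of Littlestone dimension two with infinitely many labels that is not privately learnable. We use two features of their example: one labeled example determines a partial concept wherever it is defined, and undefined values are replaced by the name of the concept (see also [Pab24]). Our task requires matching upper and lower bounds at all accuracies at once, with the optimal number of labels. We know of no earlier class with a private rate polynomially separated from both constant and $1/\alpha$.

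### 1.2 Techniques

We build classes whose sample complexity is about $\min\{R/\alpha,B\}/\epsilon$, for prescribed $R$ and $B$. Every admissible function is, within a factor two, a maximum of such functions, and a union of the classes realizes that maximum.

In these *table classes*, each example contains a table with the labels of the other examples, hidden among many irrelevant entries. A learner can ignore the tables and learn $O(R)$ bits directly, at cost $R/(\alpha\epsilon)$. It can also privately average the tables, at a cost $B/\epsilon$ that does not depend on $\alpha$.

To show that no combination does better, we let the tables be rows of a fingerprinting code [BS98, Tar08]. Such codes were introduced to privacy by Bun, Ullman, and Vadhan [BUV14], and we repeat rows to gain a dependence on $\delta$, following Steinke and Ullman [SU16].

There are two obstacles. First, accuracy constrains only the few entries that the concept plants in the table, whereas tracing needs a constant fraction of the entries. We prove that a private learner cannot favor the planted entries over the other constant columns of the code. This remains true after restricting to $2^{O(R)}$ concepts, which gives the optimal number of labels. Second, a test point itself contains a row of the code, so that row needs a separate analysis.

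For Theorem 1.2, trying all $k+1$ padding labels could multiply $\delta$ by $k+1$. We instead sample a label together with a subset of the data consistent with it. For Theorem 1.3, we observe that few padding labels are compatible with most of the distribution.

## 2 Background

Throughout, $k\ge1$, $0<\epsilon\le1$, $0\le\delta\le\epsilon$, and $0<\alpha\le1/16$. We write $L=\ln(1/\delta)$. Classes are nonempty sets of total functions from a countable domain to $[k]$. All implicit constants are absolute, and we do not optimize them.

### 2.1 Differentially Private PAC Learning

An algorithm $A$ is *$(\epsilon,\delta)$-differentially private* (DP) if
$$\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ differing in one entry. Privacy is *pure* if $\delta=0$.

**Definition 2.1.** The *sample complexity* $SC_{\epsilon,\delta}(H,\alpha)$ is the least $n$ for which some $(\epsilon,\delta)$-DP algorithm has the following guarantee. For every $f\in H$ and distribution $P$, given $n$ independent points from $P$ labeled by $f$, with probability at least $3/4$ it outputs $h$ with $\Pr_{x\sim P}[h(x)\ne f(x)]\le\alpha$. The output need not lie in $H$.

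Privacy is preserved by post-processing, and by running private algorithms adaptively on disjoint parts of the input. Outputs on neighboring datasets are within total variation distance $\epsilon+\delta$. If $S,S'$ differ in at most $g$ entries, *group privacy* gives
$$\Pr[A(S)\in E]\le e^{g\epsilon}\big(\Pr[A(S')\in E]+\delta\min\{g,1/\epsilon\}\big).\tag{1}$$
We also use the following known results.

**Lemma 2.2 (Subsampling [BBG18, BNSV15]).** *Let $A$ be $(\epsilon_0,\delta_0)$-DP on $n$ entries. Run it on $n$ random entries of a dataset of size $n'\ge n$, and put $\gamma=n/n'$.*

1. *Sampling without replacement is $(\ln(1+\gamma(e^{\epsilon_0}-1)),\ \gamma\delta_0)$-DP.*
2. *If $\epsilon_0\le1$ and $\gamma\le1/2$, sampling with replacement is $(6\gamma\epsilon_0,\ 4\gamma e^{6\gamma\epsilon_0}\delta_0)$-DP.*

**Lemma 2.3 (Stable selection [KKMN09, BNS16]).** *For $0<\delta\le1/2$, some $(\epsilon,\delta)$-DP algorithm takes a list of items and blanks, and returns either $\bot$ or an item in the list. If only one item occurs, and it occurs at least $CL/\epsilon$ times, it is returned with probability at least $0.99$.*

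**Lemma 2.4 ([GKM21, Theorem 1]).** *For $0<\delta\le1/2$, some $(\epsilon,\delta)$-DP algorithm answers any $M$ queries of sensitivity one with expected maximum error $O(\sqrt{ML}/\epsilon)$.*

**Lemma 2.5 (Exponential mechanism [MT07]).** *Suppose each of finitely many candidates $c$ has a $\{0,1\}$-valued loss on examples, with mean $p(c)$. Given $n$ independent examples, select $c$ with probability proportional to $\exp(-\frac\epsilon2\cdot\text{total loss of }c)$. This is $(\epsilon,0)$-DP. If $p(c)\ge4p(c^*)$ for some candidate $c^*$, then $c$ is selected with probability at most $e^{-\epsilon np(c)/16}$.*

*Proof.* Privacy is standard. Let $X$ be the loss of $c$ minus that of $c^*$ on one example. The selection probability is at most $(\mathbb E e^{-\epsilon X/2})^n$, and
$$\mathbb Ee^{-\epsilon X/2}\le1-\tfrac\epsilon2\big(p(c)-p(c^*)\big)+\tfrac{\epsilon^2}4\big(p(c)+p(c^*)\big)\le1-\epsilon p(c)/16.\qquad\square$$

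### 2.2 Multiclass Littlestone Dimension

Consider a complete binary tree with a point at each internal node and two distinct labels on the edges leaving it. A class *shatters* the tree if every root-to-leaf path agrees with some function in the class. The *multiclass Littlestone dimension* $MLD(H)$ is the largest depth of a shattered tree [DSBS15].

## 3 Main Results

### 3.1 Every admissible rate occurs

**Definition 3.1.** A function $F:[\alpha_*,1/16]\to(0,\infty)$ is *admissible* if $F(\alpha)$ is nonincreasing and $\alpha F(\alpha)$ is nondecreasing.

**Theorem 3.2.** *Let $0<\delta\le e^{-64}$. Let $F$ be admissible on $[\alpha_*,1/16]$, with*
$$\max\{L^3,\ L/\alpha\}\le F(\alpha)\le\delta^{-1/2}$$
*on this interval. There is a finite class $H$ with $MLD(H)\le2$ and $\ln(k+1)=O(F(1/16))$ such that*
$$SC_{\epsilon,\delta}(H,\alpha)=\Theta\big(F(\alpha)/\epsilon\big)$$
*for all $\alpha\in[\alpha_*,1/16]$ and all $\epsilon\in[F(\alpha)\sqrt\delta,\,1]$.*

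The proof occupies Sections 4 and 5. As an example, take $D$ large, $\delta=D^{-4}$, $\alpha_*=D^{-1/2}$, and $F(\alpha)=D\alpha^{-\theta}$ with $\theta\in[0,1]$. Adding unused labels if necessary, we have $\ln k=\Theta(D)$. At $\epsilon=1$ this gives the rate $\Theta(\alpha^{-\theta}\log k)$.

**Corollary 3.3.** *Let $\alpha_*$ be sufficiently small and $\delta=\alpha_*^8$. Suppose that nonnegative class parameters $D_1,\dots,D_p$ and nonnegative functions $\phi_1,\dots,\phi_p$ satisfy*
$$SC_{1,\delta}(H,\alpha)\le\sum_{j=1}^pD_j(H)\phi_j(\alpha)\le K\cdot SC_{1,\delta}(H,\alpha)$$
*for all finite $H$ with $MLD(H)\le2$ and all $\alpha\in[\alpha_*,1/16]$. Then $K=\Omega(\alpha_*^{-1/(2p)}/p)$.*

In particular, for fixed $p$, the factor $K$ cannot be polylogarithmic in $1/\alpha_*$ and $1/\delta$.

*Proof.* For $i=0,\dots,p$, let $\alpha_i=(16\alpha_*)^{i/p}/16$. Let $H_i$ be the class from Theorem 3.2 for $F_i(\alpha)=\alpha_*^{-2}/\max\{\alpha,\alpha_i\}$. There are $i<i'$ for which the same index $j$ gives the largest term at $(H_i,\alpha_i)$ and at $(H_{i'},\alpha_{i'})$. Hence
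$$
\begin{aligned}
SC(H_i,\alpha_i)\,SC(H_{i'},\alpha_{i'})
&\le p^2D_j(H_i)\phi_j(\alpha_i)D_j(H_{i'})\phi_j(\alpha_{i'})\\
&\le p^2K^2\,SC(H_i,\alpha_{i'})\,SC(H_{i'},\alpha_i).
\end{aligned}
$$
Substituting the rates gives $p^2K^2=\Omega(\alpha_i/\alpha_{i'})=\Omega(\alpha_*^{-1/p})$. $\square$

### 3.2 Constraints on the rate

The next theorem extends the padding bound of [BGS21] to approximate privacy, with the same additive term and no loss in $\delta$. It is proved in Section 6.

**Theorem 3.4.** *For every class $H$ with label set $[k]$,*
$$SC_{\epsilon,\delta}(H,1/16)=O\left(\alpha\,SC_{\epsilon,\delta}(H,\alpha)+\frac{\ln(k+1)}\epsilon\right).$$

Apply this to any class with the rate $F$ of Theorem 3.2, at $\epsilon=1$. If $\alpha_*F(\alpha_*)$ is at most a sufficiently small constant times $F(1/16)$, then $\ln(k+1)=\Omega(F(1/16))$. So the bound on $\ln(k+1)$ in Theorem 3.2 is optimal for every rate that departs from $1/\alpha$ by more than a fixed constant factor.

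The last result of this section, proved in Section 7, shows that admissibility is necessary.

**Theorem 3.5.** *For every class $H$ and all $\alpha\le\alpha'\le1/16$,*
$$\alpha\,SC_{\epsilon,\delta}(H,\alpha)=O\big(\log^2(1/\alpha)\,(\alpha'SC_{\epsilon,\delta}(H,\alpha')+1)\big).$$
*Consequently, when finite, $SC_{\epsilon,\delta}(H,\alpha)+1/\alpha$ is within a factor $O(\log^2(1/\alpha))$ of an admissible function.*

If two distinct functions in $H$ agree somewhere, even non-private learning needs $\Omega(1/\alpha)$ examples. By Theorem 3.5, a fixed privately learnable class of this kind has rate $1/\alpha$, up to logarithms, as $\alpha\to0$. A statement like Theorem 3.2 must therefore concern a bounded range of accuracies.

## 4 Table Classes

### 4.1 Definition

Fix $0<\delta\le e^{-64}$ and let $\ell=\lceil1000L\rceil$. A table class has positive integer parameters $q,r$ such that
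$$R:=q\ell\le r^{3/2},\qquad r\le\delta^{-1/2}.\tag{2}$$
Put $N=\lceil10^5r^2L/R\rceil$ and $M=RN$. Then
$$10^5r^2L\le M=O(r^2L),\qquad N\ge10^5\sqrt r\,L,\qquad\ln N=O(L).\tag{3}$$

A *pattern* is a pair $(\tau,b)\in\{1,\dots,N\}^\ell\times\{\pm1\}^\ell$. We first choose a short list of patterns that behaves like the set of all patterns. The sampling argument is in the style of Newman [New91].

For arrays $\chi\in\{-1,0,1\}^{\ell\times N}$ and $a\in\{\pm1\}^{\ell\times N}$, define
$$\Gamma(\chi,a)=\frac2N\sum_{v,t}|\chi_{v,t}|\,e^{\chi_{v,t}a_{v,t}/4}-\ell.$$
A pattern *fits* $\chi$ if $\chi_{v,\tau_v}=b_v$ for all $v$. It is *exceptional* for $(\chi,a)$ if it fits $\chi$ and
$$\frac14\sum_v b_va_{v,\tau_v}>\Gamma(\chi,a)+L.$$
Informally, $a$ agrees with $\chi$ much more often on an exceptional pattern than on typical nonzero entries of $\chi$.

**Lemma 4.1.** *There is a list $\Pi$ of $e^{O(L)}$ patterns such that, for every $(\chi,a)$, at most a $2\delta4^{-\ell}$ fraction of $\Pi$ is exceptional.*

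*Proof.* For a uniformly random pattern, the inequality $z\le e^{z-1}$ gives
$$\mathbb E\Big[\mathbf 1[\text{fits }\chi]\,e^{\sum_vb_va_{v,\tau_v}/4}\Big]=4^{-\ell}\prod_v\Big(\frac2N\sum_t|\chi_{v,t}|e^{\chi_{v,t}a_{v,t}/4}\Big)\le4^{-\ell}e^{\Gamma(\chi,a)}.$$
By Markov's inequality, the pattern is exceptional with probability at most $\delta4^{-\ell}$.

Draw $\lceil16^\ell\delta^{-2}\ell N\rceil=e^{O(L)}$ patterns independently. By Hoeffding's inequality, the conclusion fails for a given $(\chi,a)$ with probability at most $e^{-2\ell N}$. There are $6^{\ell N}<e^{2\ell N}$ such pairs. $\square$

Let $U$ be a set of *types*, divided into *groups* $0,1,\dots,q$ of $\ell$ types each. A *cell* is a pair $(u,t)\in U\times\{1,\dots,N\}$, and a *table* assigns a sign to every cell.

**Definition 4.2 (Table class).** The domain consists of triples $(u,t,g)$, where $(u,t)$ is a cell and $g$ assigns a sign to every cell whose type is not $u$.

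A concept $c$ chooses an entry of $\Pi$ for each group. This gives each type $u$ an index $\tau_u$ and a sign $b_u$. We call the cells $(u,\tau_u)$ *planted*. The function of $c$ is
$$f_c(u,t,g)=\begin{cases}b_u&\text{if }t=\tau_u\text{ and }g(u',\tau_{u'})=b_{u'}\text{ for all }u'\ne u,\\ \langle c\rangle&\text{otherwise.}\end{cases}$$
Here $\langle c\rangle$, the *name* of $c$, is a label used by no other concept. Examples labeled $\pm1$ are *ordinary*.

There are $|\Pi|^{q+1}=e^{O(R)}$ concepts. To form a *union* of finitely many table classes, we make their domains disjoint and let each concept output its name on the other domains.

### 4.2 Properties of Table Classes

Call a table $\psi$ *correct* for $c$ if $\psi(u,\tau_u)=b_u$ for all $u$. In that case the hypothesis $(u,t,g)\mapsto\psi(u,t)$ is right on all ordinary examples of $c$.

Each ordinary example $((u,t,g),y)$ supplies a correct table: extend $g$ by writing $y$ in all cells of type $u$.

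**Lemma 4.3.** *A union $H$ of table classes has $MLD(H)\le2$.*

*Proof.* Suppose a tree of depth three is shattered. An edge in its first two levels is realized by at least two concepts, so its label is ordinary. Take an edge leaving the root. Its example identifies the table class and supplies a table correct for all concepts below that edge. Only one ordinary label is then possible at the next node, a contradiction. $\square$

**Lemma 4.4.** *A union $H$ of table classes with parameters $(R_j,r_j)$ satisfies*
$$SC_{\epsilon,\delta}(H,\alpha)=O\left(\frac1\epsilon\Big(\frac L\alpha+\max_j\min\Big\{\frac{R_j}\alpha,\ r_jL\Big\}\Big)\right).$$

*Proof.* Split the sample into three parts, each of the stated order of size.

On the first part, apply Lemma 2.3 to the names, treating ordinary examples as blanks. If a name is returned, output its concept, which must be the target. If names have probability greater than $\alpha/4$ under $P$, this happens with probability at least $0.98$. We may therefore assume that names have probability at most $\alpha/4$.

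On the second part, apply Lemma 2.3 to the indices $j$ of the domains containing the ordinary examples. With probability at least $0.98$, this finds the table class of the target.

On the third part, use the cheaper of the following two methods. Each succeeds with probability at least $0.9$.

*Learning the signs.* There are at most $2^{2R_j}$ tables that are constant on each type. One is correct, and its hypothesis has error at most $\alpha/4$. By Lemma 2.5 and a union bound, $O(R_j/(\alpha\epsilon))$ examples suffice to select a hypothesis with error at most $\alpha$.

*Averaging the tables.* For each cell, sum the entries of the tables supplied by the ordinary examples in domain $j$. These are $O(r_j^2L)$ queries of sensitivity two. Lemma 2.4 answers them with maximum error $O(r_jL/\epsilon)$, with probability at least $0.95$. At a planted cell, the true sum is $b_u$ times the number of ordinary examples. With a sufficiently large multiple of $r_jL/\epsilon$ examples, the signs of the answers therefore form a correct table.

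The three parts are disjoint, so the learner is $(\epsilon,\delta)$-DP. $\square$

## 5 Proof of Theorem 3.2

### 5.1 A Fingerprinting Distribution

We use a discrete version of Tardos's arcsine distribution [Tar08], with half of its mass on constant columns. Let
$$\kappa=\sum_{w=1}^{r-1}\frac1{\sqrt{w(r-w)}}\le\int_0^r\frac{dw}{\sqrt{w(r-w)}}=\pi,$$
where the inequality follows from convexity. Set
$$\nu(0)=\nu(r)=\frac14,\qquad\nu(w)=\frac1{2\kappa\sqrt{w(r-w)}}\quad(0<w<r).$$
Let $\mu$ be the distribution on $\{\pm1\}^r$ that draws $w\sim\nu$ and then a uniform vector with $w$ positive entries. For such a vector $z$, define the scores
$$\xi_i(z)=\begin{cases}1/(w\nu(w))&\text{if }z_i=+1,\\-1/((r-w)\nu(w))&\text{if }z_i=-1.\end{cases}$$
Let $\chi(z)$ be the common value of the entries if $z$ is constant, and $0$ otherwise.

**Lemma 5.1.** *For $z\sim\mu$:*

1. $\sum_i\xi_i(z)=4\chi(z)$;
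2. $\mathbb E[\xi_i(z)\mid z_{-i}]=0$;
3. $|\xi_i(z)|\le7\sqrt r$ *and* $\mathbb E\,\xi_i(z)^2\le22$.

*Proof.* For nonconstant $z$, the positive scores sum to $1/\nu(w)$ and the negative scores to $-1/\nu(w)$. For constant $z$, each score is $4\chi(z)/r$. This proves the first item.

If $z_{-i}$ has $w$ positive entries, the two possible values of $\mu(z)\xi_i(z)$ are
$$\frac1{(w+1)\binom r{w+1}}\qquad\text{and}\qquad-\frac1{(r-w)\binom rw}.$$
They cancel, which proves the second item.

Finally, $|\xi_i|\le\max\{4/r,\,2\kappa\sqrt r\}$, and
$$\mathbb E\,\xi_i^2=\frac8{r^2}+\sum_{w=1}^{r-1}\frac1{\nu(w)w(r-w)}=\frac8{r^2}+2\kappa^2\le22.\qquad\square$$

### 5.2 Lower Bound for Table Classes

**Theorem 5.2.** *Let $H$ be a union of table classes, one of which has parameters $(R,r)$. If $\epsilon\ge r\sqrt\delta$, then*
$$SC_{\epsilon,\delta}(H,\alpha)\ge\frac{10^{-9}}\epsilon\min\Big\{\frac R\alpha,\ rL\Big\}.$$

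*Proof.* Suppose a private learner $A$ succeeds with $n$ examples, where $n$ is at most the right-hand side.

**The hard instance.** Choose a concept $c$ of this table class uniformly. Form a matrix $G$ with $r$ rows and one column $G_j$ for each cell $j$. The planted column $(u,\tau_u)$ is constant with value $b_u$. The other columns are independent draws from $\mu$.

Write $G^{i,-u}$ for row $i$ with the cells of type $u$ removed. The point
$$x(u,i)=(u,\tau_u,G^{i,-u})$$
has the ordinary label $b_u$.

The distribution $P$ outputs $x(u,i)$ for independent $u$ and $i$. The row $i$ is uniform. With probability $1-16\alpha$, the type $u$ is uniform in group $0$. Otherwise it is uniform among the $R$ types in groups $1,\dots,q$, which we call *rare*. We generate the sample $S$ by drawing its $n$ index pairs $(u,i)$ independently of $(c,G)$.

Let $h=A(S)$. For each cell, put
$$a_{u,t}=\begin{cases}-1&\text{if }h(u,t,G^{1,-u})=-1,\\+1&\text{otherwise.}\end{cases}$$
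With probability at least $3/4$, the error of $h$ conditioned on a rare type is at most $1/16$. Its expectation is thus at most $5/16$. The experiment is symmetric in the rows, so the same bound holds for test points from row $1$. Therefore
$$\mathbb E\sum_{u\text{ rare}}b_ua_{u,\tau_u}\ge\frac{3R}8.\tag{4}$$

We will prove incompatible bounds on the expectation of
$$V=\sum_j\chi(G_j)\,a_j,$$
where $j$ ranges over the unplanted cells of rare types.

Both bounds compare the experiment with a modified one. To *delete* a row or a rare group, we replace every example drawn from it by a fixed dummy example. We then run $A$ and define the array $a$ from its output as before. Put $\zeta=4\delta^{7/8}/\epsilon$. Since $r/\epsilon\le\delta^{-1/2}$,
$$r^{3/2}\zeta\le4\delta^{1/8}<0.002,\qquad\text{and in particular}\quad\zeta<0.001.\tag{5}$$

**Claim 5.3.** *Consider an event determined by $(c,G,h)$. If it has probability at most $2\delta$ after a fixed row or rare group is deleted, then it has probability at most $\zeta$ in the original experiment.*

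*Proof.* The number $K$ of replaced examples is binomial. Its mean is $n/r$ for a row and $16\alpha\ell n/R$ for a group. Both are at most $2\cdot10^{-5}L/\epsilon$. Hence
$$\Pr\Big[K>\frac L{8\epsilon}\Big]\le e^{-L/\epsilon}\,\mathbb Ee^{8K}\le\exp\Big((2\cdot10^{-5}e^8-1)\frac L\epsilon\Big)\le\delta^{7/8}.$$
Condition on $c$, $G$, and the index pairs, and apply (1) whenever $K\le L/(8\epsilon)$. The original probability is at most
$$\delta^{7/8}+\delta^{-1/8}(2\delta+\delta/\epsilon)\le\zeta.\qquad\square$$

The first bound transfers accuracy from planted to unplanted cells.

**Claim 5.4.** $\mathbb EV\ge M/10$.

*Proof.* Fix a rare group $s$. Let $\chi^s$ and $a^s$ be the arrays of values $\chi(G_j)$ and $a_j$ on its cells. Let $E$ be the event that the pattern of group $s$ is exceptional for $(\chi^s,a^s)$.

Delete group $s$. Condition on the index pairs, the coins of $A$, and the patterns and columns of all other groups. The learner's input and the points used to define $a^s$ now depend only on the columns of group $s$. They have no further dependence on its pattern.

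Each of the two constant columns has $\mu$-probability $1/4$. So the probability of a given entry of $\Pi$ together with given columns $(z_j)$ is
$$\frac{4^\ell}{|\Pi|}\,\mathbf 1[\text{the pattern fits }\chi^s]\prod_j\mu(z_j).$$
Sum first over exceptional patterns, using Lemma 4.1, and then over columns. This bounds the probability of $E$ by $2\delta$. By Claim 5.3, $\Pr[E]\le\zeta$ in the original experiment, to which we now return.

The pattern always fits $\chi^s$, and $\Gamma\ge-\ell$. Thus
$$\frac14\,\mathbb E\sum_{u\text{ in group }s}b_ua_{u,\tau_u}\le\mathbb E\,\Gamma(\chi^s,a^s)+L+2\ell\zeta.\tag{6}$$

Let $V_s$ be the contribution of group $s$ to $V$. For $\chi\in\{-1,0,1\}$ and $a=\pm1$,
$$|\chi|e^{\chi a/4}=|\chi|\cosh\tfrac14+\chi a\sinh\tfrac14.$$
The group has $\ell(N+1)/2$ constant columns in expectation, and its planted cells contribute at most $\ell$ to $\sum_j\chi(G_j)a_j$. Since $N\ge10^5$,
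$$
\begin{aligned}
\mathbb E\,\Gamma(\chi^s,a^s)
&\le\ell\Big(\big(1+\tfrac1N\big)\cosh\tfrac14-1\Big)+\frac{2\sinh\frac14}N(\mathbb EV_s+\ell)\\
&\le0.032\,\ell+\frac{2\sinh\frac14}N\,\mathbb EV_s.
\end{aligned}
$$
Also $L+2\ell\zeta\le0.003\,\ell$. Summing (6) over the rare groups and using (4) gives
$$\frac{3R}{32}\le0.035R+\frac{2\sinh\frac14}N\,\mathbb EV.$$
The claim follows from $2\sinh\frac14<0.51$. $\square$

The second bound says that privacy prevents this much correlation.

**Claim 5.5.** $\mathbb EV\le M/50$.

*Proof.* For a row $i$ and a set $J$ of cells, let
$$Z(i,J)=\sum_{j\in J\text{ unplanted}}a_j\xi_i(G_j).$$
We use two kinds of pairs $(i,J)$, each with a parameter $\lambda$.

- **(a)** The row is $i\ne1$, the set $J$ consists of all $M$ cells of rare types, and $\lambda=1/(1000r)$.
- **(b)** The row is $i=1$, the set $J$ consists of the $N$ cells of one rare type, and $\lambda=1/(1000\sqrt r)$.

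By Lemma 5.1, $4V$ is the sum of $Z(i,J)$ over these $r-1+R$ pairs.

Fix a pair and delete row $i$. Condition on $c$, the index pairs, the coins of $A$, and all entries of $G$ outside $\{i\}\times J$. This fixes $h$. It also fixes $a_j$ for every $j\in J$. In case (a), the evaluation points do not use row $i$. In case (b), they use row $1$ only outside $J$.

The unplanted entries in $\{i\}\times J$ remain independent, and their scores have conditional mean zero. Since $\lambda|\xi_i|\le1$, the inequality $e^x\le1+x+x^2$ bounds the conditional expectation of $e^{\lambda Z(i,J)}$ by
$$\prod_{j\in J\text{ unplanted}}(1+\lambda^2v_j).$$
Here $v_j$ is the second moment of $\xi_i(G_j)$ given the other entries of column $j$. Given $c$, the $v_j$ are independent with means at most $22$. Hence $\mathbb Ee^{\lambda Z(i,J)}\le e^{22\lambda^2|J|}$, and after the deletion
$$\Pr\big[Z(i,J)>22\lambda|J|+L/\lambda\big]\le\delta.$$

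Apply Claim 5.3 and the bound $|Z(i,J)|\le7\sqrt r\,|J|$. In the original experiment,
$$\mathbb EZ(i,J)\le22\lambda|J|+L/\lambda+7\sqrt r\,|J|\,\zeta.$$
By (3), the first two terms total at most $0.032M/r$ in case (a), and at most $0.032N$ in case (b). The sizes $|J|$ sum to $rM$. Using (5),
$$4\,\mathbb EV\le0.064M+7r^{3/2}\zeta M\le0.078M.\qquad\square$$

Claims 5.4 and 5.5 contradict each other. This proves Theorem 5.2. $\square$

### 5.3 Putting the Pieces Together

For each $\alpha_j=2^{-j}$ in $[\alpha_*,1/16]$, put $F_j=F(\alpha_j)$ and
$$q_j=\lceil\alpha_jF_j/\ell\rceil,\qquad r_j=\lceil F_j/L\rceil.$$
Since $F_j\ge L^3$ and $L\ge64$,
$$R_j\le F_j/16+\ell\le F_j\le r_j^{3/2},\qquad r_j\le F_j\le\delta^{-1/2}.$$
So (2) holds. Since $\alpha_jF_j\ge L$, we also have $R_j=\Theta(\alpha_jF_j)$ and $r_jL=\Theta(F_j)$.

Let $H$ be the union of these table classes. Lemma 4.3 gives $MLD(H)\le2$. There are at most $\log_2(1/\alpha_*)\le L$ classes, each with $e^{O(R_j)}$ concepts. Admissibility gives $R_j=O(F(1/16))$. The labels are the two signs and the names, so $\ln(k+1)=O(F(1/16))$.

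For the upper bound, fix $\alpha$. If $\alpha_j\le\alpha$, then $\alpha_jF_j/\alpha\le F(\alpha)$. If $\alpha_j\ge\alpha$, then $F_j\le F(\alpha)$. Thus $\min\{R_j/\alpha,r_jL\}=O(F(\alpha))$ for every $j$. As $L/\alpha\le F(\alpha)$, Lemma 4.4 gives sample complexity $O(F(\alpha)/\epsilon)$.

For the lower bound, choose $\alpha_j\in[\alpha,2\alpha)$. Admissibility gives $F(\alpha)/2\le F_j\le F(\alpha)$. Hence $\epsilon\ge r_j\sqrt\delta$, and
$$\min\{R_j/\alpha,\ r_jL\}\ge F_j\ge F(\alpha)/2.$$
Theorem 5.2 completes the proof of Theorem 3.2. $\square$

## 6 Tightness of Theorem 3.2

We now prove Theorem 3.4. Like the relabeling method of [BNS15], the proof passes a modified sample to a private learner. Our modification is a random consistent subset. Its privacy analysis pairs each subset with the one obtained by deleting an example, a device also used in [DS27].

*Proof of Theorem 3.4.* For $\alpha>1/100$ the result follows from monotonicity. So assume $\alpha\le1/100$, and let $A$ be a private learner with error $\alpha$ on $n\ge1$ examples. Fix a point $x_0$, and put
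$$m=\lceil120000\,\alpha\epsilon n+800\ln(k+1)\rceil,\qquad\rho=\Big\lfloor\frac1{100\alpha}\Big\rfloor\ge\frac1{200\alpha}.$$

**Padding.** For a label $\sigma$ and a multiset $I$ of at most $m$ examples, define $B_\sigma(I)$ as follows. Build a dataset of size $2n\rho m$ from $2n$ copies of each example of $I$, filling the rest with $(x_0,\sigma)$. Run $A$ on $n$ draws with replacement from this dataset.

Adding an example to $I$ changes at most $2n$ entries, and $6\epsilon n/(\rho m)\le1/100$. By Lemma 2.2 and (1), $B_\sigma$ is $(0.01,\ 0.01\,\delta/\epsilon)$-DP with respect to adding or removing an example. In particular, such a change moves its output by at most $0.02$ in total variation.

Call $(\sigma,I)$ *valid* if some $f\in H$ agrees with $I$ and has $f(x_0)=\sigma$. For a valid pair, with probability at least $3/4$ the output errs on at most $\alpha\rho m\le m/100$ examples of $I$. Thus
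$$\mathbb E[\text{number of errors of }B_\sigma(I)\text{ on }I]\le|I|/4+m/100.\tag{7}$$

**The weak learner.** Given a sample $S$, the algorithm $W$ chooses uniformly among the valid pairs $(\sigma,I)$, where $I$ ranges over subsets of the positions of $S$. It outputs $B_\sigma(I)$. A valid pair always exists, because $I$ may be empty. We run $W$ on $m-1$ examples.

Let $Z$ count the valid pairs for $S$, and let $Z_i$ count those for the sample $S_{-i}$ with position $i$ removed. Validity is preserved under deletion, so $Z_i\le Z\le2Z_i$.

**Privacy.** Match each valid pair containing $i$ with the pair obtained by deleting $i$. For any event $E$, this gives
$$\Pr[W(S)\in E]\le(1+e^{0.01})\Pr[W(S_{-i})\in E]+\delta/\epsilon.$$
If $S'$ differs from $S$ only at $i$, the pairs omitting $i$ make up at least half of its valid pairs. Hence $\Pr[W(S_{-i})\in E]\le2\Pr[W(S')\in E]$. So $W$ is $(\ln5,\delta/\epsilon)$-DP.

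**Accuracy.** Fix a sample $S$ of $m$ examples labeled by a function in $H$. Let $(\sigma,I)$ be a uniform valid pair for $S$, and put
$$p_i=\Pr[i\in I]=1-Z_i/Z\le\tfrac12,\qquad\bar p=\frac1m\sum_ip_i.$$
Every subset is valid with the true label of $x_0$, so $Z\ge2^m$. Each value of $I$ therefore has probability at most $(k+1)2^{-m}$. By subadditivity of entropy and the quadratic upper bound on binary entropy,
$$m\ln2-\ln(k+1)\le\mathrm{Ent}(I)\le m\big(\ln2-2(\tfrac12-\bar p)^2\big).$$
It follows that $\frac12-\bar p\le1/40$.

Of the $Z_i$ valid pairs for $S_{-i}$, exactly $Z-Z_i$ stay valid when $i$ is added. The fraction that do not is $(1-2p_i)/(1-p_i)\le2(1-2p_i)$. For the others, add $i$ at a cost of $0.02$ in total variation. Since $Z/Z_i\le2$,
$$\Pr[W(S_{-i})\text{ errs on example }i]\le2(1-2p_i)+0.02+2\Pr[i\in I\text{ and }B_\sigma(I)\text{ errs on example }i].$$
By (7), the average of the right side over $i$ is at most
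$$0.1+0.02+2(\bar p/4+0.01)\le0.39.$$
For a random sample, the average of the left side is the expected population error of $W$.

Finally, run $W$ on a random subsample of $\lceil4m/\epsilon\rceil$ examples. By Lemma 2.2, the result is $(\epsilon,\delta)$-DP, and it still has expected error at most $0.39$. Lemma A.1, with $n_0=0$, reduces the error to $1/16$ with constant overhead. The total number of examples is $O(m/\epsilon)=O(\alpha n+\ln(k+1)/\epsilon)$. $\square$

## 7 Reverse Direction

To show that every rate is nearly admissible, we boost directly from error $\alpha'$. Passing through constant error first would incur the $\ln(k+1)$ term.

*Proof of Theorem 3.5.* Let $A$ be a private learner with error $\alpha'$ on $n\ge1$ examples. Suppose we have $n_0=n$ examples from a distribution $P$ and $n_1=\lceil256\alpha'n\rceil$ examples from a distribution $P'$, labeled by the same target.

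Using independent coins and each example at most once, simulate $n$ draws from
$$(1-16\alpha')P+16\alpha'P'$$
and run $A$. If the second sample runs out, return a fixed hypothesis. This algorithm is $(\epsilon,\delta)$-DP.

By Markov's inequality, the second sample runs out with probability at most $1/16$. Error at most $\alpha'$ on the mixture implies error at most $1/16$ on $P'$. So the expected error on $P'$ is at most $1/16+1/4+1/16<2/5$. Lemma A.1 now gives the first assertion.

For the second, write $SC(\alpha)=SC_{\epsilon,\delta}(H,\alpha)$ and set
$$F(\alpha)=\frac1\alpha\inf_{\alpha\le\alpha'\le1/16}\big(\alpha'SC(\alpha')+1\big).$$
Then $F(\alpha)\le SC(\alpha)+1/\alpha=O(\log^2(1/\alpha))F(\alpha)$, and $\alpha F(\alpha)$ is nondecreasing.

It remains to check that $F(\alpha_1)\ge F(\alpha_2)$ when $\alpha_1<\alpha_2$. In the expression for $F(\alpha_1)$, a term with $\alpha'\ge\alpha_2$ is at least the corresponding term for $F(\alpha_2)$. A term with $\alpha'<\alpha_2$ is at least $SC(\alpha_2)+1/\alpha_2\ge F(\alpha_2)$. $\square$

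## 8 Pure Differential Privacy

We use the representation dimension of [BNS19], with the constants of [BGS21].

**Definition 8.1.** $\mathrm{RepDim}(H)$ is the least $\ln K$ for which there is a random set $\mathcal G$ of at most $K$ hypotheses with the following property. For every $f\in H$ and distribution $P$, with probability at least $7/8$ some $g\in\mathcal G$ has error at most $1/4$.

Let $H_{x,y}=\{f\in H:f(x)=y\}$. The *anchored representation dimension* is
$$\mathrm{ARep}(H)=\sup\{\mathrm{RepDim}(H_{x,y}):H_{x,y}\ne\emptyset\}.$$

Taking $P$ to be a point mass shows that any class $H'$ satisfies
$$|\{f(x):f\in H'\}|\le\tfrac87e^{\mathrm{RepDim}(H')}\quad\text{for every }x.\tag{8}$$
In particular, the representation dimension is zero for singletons and at least $\ln2$ otherwise.

**Theorem 8.2.** *Let $D=\mathrm{RepDim}(H)$ and $D_1=\mathrm{ARep}(H)$. Then*
$$\Omega\left(\frac D\epsilon+\frac{D_1}{\alpha\epsilon}\right)\le SC_{\epsilon,0}(H,\alpha)\le O\left(\frac D\epsilon+\frac{D_1\log(1/\alpha)}{\alpha\epsilon}\right).$$

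*Proof.* **Lower bound.** This is the argument of [BNS19], applied to $H$ and to each $H_{x,y}$. Let $A$ be a pure private learner on $n$ examples.

For any target and distribution, (1) shows that running $A$ on a fixed dataset gives error at most $1/4$ with probability at least $\frac34e^{-\epsilon n}$. The outputs of $\lceil3e^{\epsilon n}\rceil$ independent runs therefore form a representation. So $D\le\epsilon n+\ln4$.

Next, let $f\in H_{x,y}$ and let $P$ be any distribution. Draw each point from $P$ with probability $4\alpha$, and otherwise use $x$. With probability at least $1/2$, at most $16\alpha n$ points come from $P$ and the output has error at most $1/4$ on $P$. By (1), running $A$ on $n$ copies of $(x,y)$ achieves this error with probability at least $\frac12e^{-16\alpha\epsilon n}$. Taking $\lceil5e^{16\alpha\epsilon n}\rceil$ runs gives $D_1\le16\alpha\epsilon n+\ln6$.

We now absorb the additive constants. If $D_1>0$, two concepts agree at some $x$ and differ at some $x'$. Give $x'$ mass $4\alpha$ and give $x$ the rest. The outputs for the two targets are at total variation distance at least $1/2$ by accuracy, and at most $4\alpha\epsilon n$ by privacy. So $\alpha\epsilon n\ge1/8$. Similarly, if $D>0$, a point mass at a disagreement gives $\epsilon n\ge1/2$.

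**Upper bound.** Assume $0<D<\infty$, since the other cases are trivial. If $D_1=0$, distinct concepts disagree everywhere. Then (8) bounds $|H|$, and Lemma 2.5 learns $H$ from $O(D/\epsilon)$ examples. So assume $D_1\ge\ln2$.

Fix $x_0$, and define
$$\Sigma=\{f(x_0):f\in H\},\qquad\Lambda(x,y)=\{f(x_0):f\in H_{x,y}\}.$$
By (8), $|\Sigma|\le\frac87e^D$ and $|\Lambda(x,y)|\le\frac87e^{D_1}$.

For each $\sigma\in\Sigma$, draw $T$ independent sets from an optimal representation of $H_{x_0,\sigma}$. Let $\mathcal G_\sigma$ consist of all plurality votes of one hypothesis from each set. Then $|\mathcal G_\sigma|\le e^{TD_1}$.

Fix a target $f$ and distribution $P$, and put $\sigma^*=f(x_0)$. As in [BNS19], boosting shows that $\mathcal G_{\sigma^*}$ likely contains an accurate hypothesis. Start with weight one on every point. From each of the $T$ sets in turn, choose the hypothesis with least error under the reweighted distribution. Its expected error is at most $3/8$. Multiply weights by $10/9$ where it errs and by $10/11$ elsewhere. The expected total weight does not increase, and points where the plurality errs end with weight at least $(100/99)^{T/2}$. For $T=O(\log(1/\alpha))$, Markov's inequality shows that with probability at least $15/16$, some $g^*\in\mathcal G_{\sigma^*}$ has error at most $\alpha/4$.

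The learner applies Lemma 2.5 to all pairs $(\sigma,g)$ with $g\in\mathcal G_\sigma$, using the loss
$$\mathbf 1[\,g(x)\ne y\ \text{ or }\ \sigma\notin\Lambda(x,y)\,],$$
and outputs the selected $g$. Since $\sigma^*\in\Lambda(x,f(x))$ for all $x$, the pair $(\sigma^*,g^*)$ has mean loss at most $\alpha/4$.

Call $\sigma$ *plausible* if $\Pr_{x\sim P}[\sigma\in\Lambda(x,f(x))]\ge1/2$. The number of plausible labels is at most $2\,\mathbb E|\Lambda(x,f(x))|\le3e^{D_1}$. A pair with any other label has mean loss at least $1/2$. The probability that the output has error greater than $\alpha$ is therefore at most
$$\frac1{16}+2e^{D+TD_1}e^{-\epsilon n/32}+3e^{(T+1)D_1}e^{-\epsilon n\alpha/16}.$$
This is below $1/4$ for $n$ of the stated order. $\square$

## A Boosting Private Learners

We use the following private form of boosting by filtering [Fre95]. It applies to any number of labels.

**Lemma A.1.** *Let $W$ take two samples, of sizes $n_0\ge0$ and $n_1\ge1$, and be $(\epsilon,\delta)$-DP in its whole input. Suppose that for every $f\in H$ and all distributions $P,P'$, given samples from $P$ and $P'$ labeled by $f$, its output has expected error at most $2/5$ on $P'$. Then*
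$$SC_{\epsilon,\delta}(H,\alpha)=O\big(n_0\log(1/\alpha)+n_1\log^2(1/\alpha)/\alpha\big).$$

*Proof.* Choose $T=O(\log(1/\alpha))$ with $(\alpha/8)(100/99)^{T/2}>1$. Every possible labeled example starts with weight $\alpha/8$. An example is *frozen* once its weight exceeds one, and its weight then stays fixed.

Round $t=1,\dots,T$ proceeds as follows.

1. Take $n_0$ fresh examples as the first sample, and take a fresh pool of $\lceil Cn_1T/\alpha\rceil$ examples, for a large constant $C$.
2. Accept each unfrozen example in the pool independently, with probability equal to its weight.
3. Form the second sample from the first $n_1$ accepted examples. Pad it with a fixed dummy example if necessary, and shuffle it.
4. Run $W$ to obtain $h_t$. Multiply each unfrozen weight by $10/9$ if $h_t$ errs on that example, and by $10/11$ otherwise.

The output is the plurality vote of $h_1,\dots,h_T$.

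**Privacy.** The weight function depends only on earlier outputs. Fix these outputs and the acceptance coins. Changing one pool example changes at most one element of the padded multiset in step 3. The shuffles can then be coupled so that the inputs to $W$ differ in at most one position. Each round is therefore $(\epsilon,\delta)$-DP, and different rounds use disjoint data.

**Accuracy.** Condition on the earlier rounds, and let $\gamma$ be the probability that a fresh example is accepted.

If $\gamma\ge\alpha/T$, at least $n_1$ examples are accepted with probability at least $0.95$. On this event, the second sample consists of independent draws from the distribution $P'$ of an accepted example. So $h_t$ has expected error at most $9/20$ on $P'$. Since
$$\frac9{20}\cdot\frac{10}9+\frac{11}{20}\cdot\frac{10}{11}=1,$$
the mean weight under $P$ does not increase in expectation.

If $\gamma<\alpha/T$, the mean weight increases by at most $\alpha/(9T)$. Hence the expected final mean weight is at most $\alpha/8+\alpha/9<\alpha/4$.

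An example on which the plurality errs is misclassified in at least $T/2$ rounds. By the choice of $T$, its final weight exceeds one. The expected error is therefore less than $\alpha/4$, and Markov's inequality completes the proof. $\square$
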